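# A Short Stability Proof for Adaptive Flight Control with Limits on Magnitude and Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of an adaptive controller with a limited actuator is usually proved by examining each way in which the input can saturate. This paper proves, without such cases, the boundedness theorem of Gaudio, Annaswamy, Bolender, and Lavretsky for multiple-input-multiple-output (MIMO) output feedback with magnitude and rate limits. The integrator in the loop forces one inequality among the constants of the theorem, and this inequality shows that neither limit is exceeded in the certified region. Boundedness then follows from the Lyapunov estimate for the unconstrained loop, with the original constants and region. The proof needs either a bound on the augmented error, which the original proof uses without listing it as a hypothesis, or an explicit lower bound on the adaptive gain. An example shows that the theorem is false if both are omitted.

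## I. Introduction

Aircraft control surfaces have limited travel and limited speed. When the vehicle is both unstable and uncertain, an adaptive controller can therefore be certified only on a bounded set of initial conditions and commands.

Reference [2] treats magnitude saturation as a known disturbance, removes it from the adaptive laws with an augmented error, and obtains a region of bounded solutions. Reference [3] extends this to multiple inputs. References [4], [5] modify the control law or the reference system, with rate limits included in [5]. The recent papers [6]–[8] state results of this type for magnitude limits and refer to earlier work for the proofs.

Gaudio, Annaswamy, Bolender, and Lavretsky [1] combine this approach with the output feedback design of [9] to cover both limits in the MIMO case. The proof of their Theorem 1 estimates the derivative of a quadratic function in seven cases: one without saturation, three with magnitude saturation, and three with rate saturation. Simultaneous saturation is not among them. We know of no other proof.

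This paper replaces the case analysis with one observation. If the input is cancelled, the integral error state gives the loop a nonzero equilibrium. The Lyapunov inequality, evaluated there, relates two constants of the theorem (Lemma 2). That relation places the whole certified region inside the set where both limiters are inactive. Invariant ellipsoids on which an input does not saturate are classical [10], and it is well known in anti-windup design that a global sector bound on the saturation can certify only a stable open loop [11]. The new point is that these two ideas, applied to the constants of [1], make the saturated cases empty.

The statement in [1] needs one correction. Its constant $\tilde\Omega_{max}$ is defined as a bound on the parameter error, but its estimate of the control input [1, App. A-C] also uses it as a bound on the augmented error. We prove the theorem with that second bound. We also prove it without that bound when the largest adaptive gain is above an explicit threshold. With neither condition, the printed statement is false.

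Sections II–IV recall the system of [1] and rederive its error model, so that no lemma of [1] is used in the proof. Section V proves the theorem, Section VI gives the counterexample, and Section VII concludes.

## II. Preliminaries

All norms are 2-norms, $s=d/dt$, and $[v;w]$ denotes stacking. The positive filter coefficients $a_1^1,a_1^0$ of [1] are written $a_1,a_0$.

**Definition 1.** Elliptical saturation with positive limits $v_{max,i}$ is the locally Lipschitz map
$$E_s(v,v_{max})=v\Big/\max\Big\{1,\Big(\sum_i v_i^2/v_{max,i}^2\Big)^{1/2}\Big\}.$$
In particular,
$$\|v\|\le\min_i v_{max,i}\quad\Longrightarrow\quad E_s(v,v_{max})=v.\tag{1}$$

**Definition 2** (cf. [12, Ch. 2]). For nonnegative signals, $v(t)=\mathcal O[w(t)]$ means that $v(t)\le M_1w(t)+M_2$ for some constants $M_1,M_2$.

## III. Problem Formulation

The plant and the integral error state are
$$\begin{aligned}\dot x_p&=A_px_p+B_p\Lambda^*(u_p+\Theta_p^{*T}x_p),\qquad y_p=C_px_p,\\ \dot x_e&=C_{pz}x_p+D_{pz}\Lambda^*(u_p+\Theta_p^{*T}x_p)-z_{cmd}.\end{aligned}$$
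Here $B_p\neq0$, the matrices $\Theta_p^*$ and $\Lambda^*$ are unknown, $\Lambda^*$ is diagonal and positive definite, and $z_{cmd}$ is piecewise continuous. The computed input $u$ reaches the plant through the limiter
$$\dot u_p=E_s(u_r,u_{r,max}),\qquad \tau u_r=E_s(u,u_{max})-u_p,\qquad\tau>0.\tag{2}$$
Set
$$\Delta u=E_s(u,u_{max})-u,\quad \Delta u_r=E_s(u_r,u_{r,max})-u_r,\quad \Delta u_2=\Delta u+\tau\Delta u_r.$$
Then $\tau\dot u_p=-u_p+u+\Delta u_2$, and $x=[x_p;\Lambda^*u_p;x_e]\in\mathbb R^n$ satisfies
$$\dot x=A^*x+B_2\Lambda^*(u+\Delta u_2)+B_zz_{cmd},\qquad y=Cx,\tag{3}$$
where $A^*=A+(\tau AB_2+B_2)\Lambda^*\Theta^{*T}$, $\Theta^*=[\Theta_p^*;0;0]$, and
$$A=\begin{bmatrix}A_p&B_p&0\\0&-I/\tau&0\\C_{pz}&D_{pz}&0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\I/\tau\\0\end{bmatrix},\quad B_z=\begin{bmatrix}0\\0\\-I\end{bmatrix},\quad C=\begin{bmatrix}C_p&0&0\\0&0&I\end{bmatrix}.$$
Note that $CB_2=0$, that $\Theta^{*T}B_2=0$, and that the last block column of $A^*$ is zero.

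## IV. Adaptive Control Design

### A. Control Architecture

Let $B_2^1=a_1AB_2+a_0B_2$, $S_2=(CB_2^1)^T$, $S_C=S_2C$, and $e_x=x-x_m$. Let $\bar x_m,\Delta\bar u_2,\bar e_\Delta$ be the outputs of the filter $1/(a_1s+a_0)$ with inputs $x_m,\Delta u_2,e_\Delta$. The controller of [1] is
$$\dot x_m=(A-B_2K)x_m+LCe_x+B_zz_{cmd},\tag{4}$$
$$u=(a_1s+a_0)[\Omega^T\bar\xi],\qquad\bar\xi=-[K\bar x_m;x_m;\bar x_m],\tag{5}$$
$$\dot e_\Delta=(A-LC)e_\Delta+B_2^1\Omega_\Delta^T\bar\xi_\Delta,\qquad\bar\xi_\Delta=[\Delta\bar u_2;e_\Delta;\bar e_\Delta],\tag{6}$$
$$\dot\Omega=-\Gamma_\Omega\bar\xi\sigma^T,\qquad\dot\Omega_\Delta=\Gamma_{\Omega_\Delta}\bar\xi_\Delta\sigma^T,\qquad\sigma=S_C(e_x-e_\Delta),\tag{7}$$
with symmetric positive definite gains $\Gamma_\Omega,\Gamma_{\Omega_\Delta}$. Write $A_L^*=A^*-LC$.

**Assumption 1.** $A-B_2K$ is Hurwitz, and symmetric matrices $P,Q>0$ satisfy the strict positive real (SPR) relations
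$$A_L^{*T}P+PA_L^*=-Q,\qquad PB_2^1=S_C^T.\tag{8}$$

These matrices are part of the data of the theorem in [1], whose hypotheses are written in terms of $P$. There, $L$ is obtained by the design of [9] for minimal, minimum phase plants of relative degree one with known uncertainty bounds. The proof below applies to any $K$ and $L$ that satisfy Assumption 1.

### B. SPR Error Model

With $\bar\Psi_1^*=(\tau/a_1)\Theta^*$ and $\bar\Psi_2^*=(1-\tau a_0/a_1)\Theta^*$,
$$A^*-A=B_2^1\Lambda^*\bar\Psi_1^{*T}+B_2\Lambda^*\bar\Psi_2^{*T}.\tag{9}$$
The ideal parameters are $\Omega^*=[\Lambda^{*-1};\bar\Psi_1^*;\bar\Psi_2^*]$ and $\Omega_\Delta^*=[I;\bar\Psi_1^*;\bar\Psi_2^*]\Lambda^*$. The parameter errors are $\tilde\Omega=\Omega-\Omega^*$ and $\tilde\Omega_\Delta=\Omega_\Delta-\Omega_\Delta^*$. The modified errors of [1] are
$$\begin{aligned}e_{mx}&=e_x-a_1B_2\Lambda^*f,& f&=\tilde\Omega^T\bar\xi-\bar\Psi_1^{*T}x_m+\Delta\bar u_2,\\ e_{m\Delta}&=e_\Delta+a_1B_2\Lambda^*\bar\Psi_2^{*T}\bar e_\Delta,&\qquad e_{mu}&=e_{mx}-e_{m\Delta}.\end{aligned}\tag{10}$$
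Since $CB_2=0$, we have $Ce_x=Ce_{mx}$ and $\sigma=S_Ce_{mu}$.

**Lemma 1.** Equations (3)–(5) imply (11), and (6) implies (12), whether or not $\Delta u_2$ and $\Omega$ are generated by (2) and (7):
$$\dot e_{mx}=A_L^*e_{mx}+B_2^1\Lambda^*(\tilde\Omega^T\bar\xi+\Delta\bar u_2),\tag{11}$$
$$\dot e_{m\Delta}=A_L^*e_{m\Delta}+B_2^1(\tilde\Omega_\Delta^T\bar\xi_\Delta+\Lambda^*\Delta\bar u_2).\tag{12}$$

*Proof.* By (5), $(a_1s+a_0)f=u+\Delta u_2+(\Lambda^{*-1}K+\bar\Psi_2^{*T})x_m$. Hence (3), (4), (6), and (9) give
$$\begin{aligned}\dot e_x&=A_L^*e_x+B_2^1\Lambda^*\bar\Psi_1^{*T}x_m+B_2(a_1s+a_0)\Lambda^*f,\\ \dot e_\Delta&=A_L^*e_\Delta+B_2^1(\Omega_\Delta^T\bar\xi_\Delta-\Lambda^*\bar\Psi_1^{*T}e_\Delta)-B_2(a_1s+a_0)\Lambda^*\bar\Psi_2^{*T}\bar e_\Delta.\end{aligned}$$
Substitute (10) and use $a_1A_L^*B_2+a_0B_2=B_2^1$, which holds because $A_L^*B_2=AB_2$. ∎

## V. Stability Analysis

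Each solution is considered on its maximal interval of existence.

### A. Boundedness of Adaptive Parameters

As in [1], let
$$V=e_{mu}^TPe_{mu}+\mathrm{Tr}[\tilde\Omega^T\Gamma_\Omega^{-1}\tilde\Omega\Lambda^*]+\mathrm{Tr}[\tilde\Omega_\Delta^T\Gamma_{\Omega_\Delta}^{-1}\tilde\Omega_\Delta].$$
By (8), (11), and (12), the first term has derivative
$$-e_{mu}^TQe_{mu}+2\sigma^T(\Lambda^*\tilde\Omega^T\bar\xi-\tilde\Omega_\Delta^T\bar\xi_\Delta).$$
By (7), the derivatives of the traces cancel the terms in $\sigma$. Thus $\dot V=-e_{mu}^TQe_{mu}\le0$, and $e_{mu},\tilde\Omega,\tilde\Omega_\Delta$ are bounded.

Let $\lambda_{min}$ be the smallest eigenvalue of $\Lambda^*$, and let $\gamma_{max}$ be the largest eigenvalue of the two adaptive gains. Since $\sigma=(B_2^1)^TPe_{mu}$ and $(B_2^1)^TPB_2^1=S_2S_2^T$,
$$\|\tilde\Omega\|^2\le\frac{\gamma_{max}}{\lambda_{min}}V(0),\qquad\|\sigma\|^2\le\|S_2\|^2V(0).\tag{13}$$

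### B. Boundedness of the State

Let $\chi=[\bar x_m;x_m;e_{mx};\Delta\bar u_2]$. With the matrices in the Appendix, $\bar\xi=-C_{\bar\xi}\chi$, and (4), (5), (11) and the filter equations read
$$\dot\chi=A_{cl}\chi-B_\Omega\tilde\Omega^TC_{\bar\xi}\chi+a_1^{-1}C_{\Delta\bar u_2}\Delta u_2+B_Zz_{cmd},$$
$$u=-\Omega^T(K_\xi\chi+B_\xi z_{cmd})+a_1\dot\Omega^T\bar\xi.\tag{14}$$

The matrix $A_{cl}$ is block triangular with Hurwitz diagonal blocks. Fix $P_{cl},Q_{cl}>0$ with $A_{cl}^TP_{cl}+P_{cl}A_{cl}\le-Q_{cl}$. Let $q_0$ be the smallest eigenvalue of $Q_{cl}$, let $p_{min},p_{max}$ be the extreme eigenvalues of $P_{cl}$, and put $\rho=\sqrt{p_{max}/p_{min}}$. Let $P_B,P_C,P_Z$ be upper bounds on $\|P_{cl}B_\Omega\|$, $\|P_{cl}C_{\Delta\bar u_2}\|$, $\|P_{cl}B_Z\|$, and put $c=2P_C/a_1$. Then $W=\chi^TP_{cl}\chi$ satisfies
$$\dot W\le-\big(q_0-2P_B\|C_{\bar\xi}\|\|\tilde\Omega\|\big)\|\chi\|^2+\big(c\|\Delta u_2\|+2P_Z\|z_{cmd}\|\big)\|\chi\|.\tag{15}$$

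Let $\tilde\Omega_{max}>0$ be an upper bound on $\|\tilde\Omega(t)\|$, such as the supremum chosen in [1]. Define
$$\begin{aligned}
\theta&=\tilde\Omega_{max}P_B\|C_{\bar\xi}\|,&\bar\Omega_{max}&=q_0/(3P_B\|C_{\bar\xi}\|),\\
h&=a_1\tilde\Omega_{max}\|S_C\|\|\Gamma_C\|,& k_f&=a_1\|B_2\Lambda^*\|(\tilde\Omega_{max}\|C_{\bar\xi}\|+\|\Omega^*\|+1),\\
k_1&=(\|\Omega^*\|+\tilde\Omega_{max})\|K_\xi\|,& k_2&=k_1+\|\Lambda^{*-1}\|(k_f+2),\\
b&=(\|\Omega^*\|+\tilde\Omega_{max})\|B_\xi\|z_{cmd,max},\quad& b_Z&=2P_Zz_{cmd,max},\\
\ell_1&=\min_iu_{max,i},&\ell_2&=\tau\min_iu_{r,max,i}.
\end{aligned}$$
The numbers $c,\theta,h,k_1$ are positive. By (10) and $x=x_m+e_x$,
$$\|e_x\|\le(1+k_f)\|\chi\|,\qquad\|u_p\|\le(k_2-k_1)\|\chi\|.\tag{16}$$

For $j=1,2$ define the quadratics
$$\begin{aligned}F_j(r)&=ch\,r^2+|ck_j-q_0+2\theta|\,r+cb+b_Z-\theta\ell_j/k_j,\\ G_j(r)&=(\theta h/k_j)\,r^2-(q_0-3\theta)\,r+b_Z+\theta b/k_j.\end{aligned}$$
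Let $\chi_{max}$ be the minimum of the larger roots of $F_1,F_2,G_1,G_2$. Let $\chi_{min}$ be the maximum of $b_Z/(q_0-2\theta)$ and the smaller roots of $G_1,G_2$. As recorded in the Appendix, these are exactly the radii of [1], and the following is its Assumption 6.

**Assumption 2.** $\|z_{cmd}(t)\|\le z_{cmd,max}$. For $j=1,2$, $F_j(0)<0$ and $G_j$ has two distinct real roots. Finally, $\rho\chi_{min}<\chi_{max}$.

The proof rests on the next lemma.

**Lemma 2.** $ck_1\ge q_0$.

*Proof.* Because $A^*$ is singular, the $2n$ linear equations
$$A^*x=0,\qquad(A-B_2K)x_m+LC(x-x_m)=0$$
have a solution $(x,x_m)\ne0$. Take $\Omega=\Omega^*$, $z_{cmd}=0$, and $\Delta u_2=-u$, and put the filters at rest with $\bar x_m=x_m/a_0$ and $\Delta\bar u_2=\Delta u_2/a_0$. These constant signals solve (3)–(5). By Lemma 1 they satisfy (14)–(16), whose derivations use neither (2) nor (7).

The constant vector $\chi$ is nonzero, since otherwise $x_m=0$ and, by (16), $x=0$. Equation (14) gives $\|\Delta u_2\|\le k_1\|\chi\|$. Therefore (15) yields $0=\dot W\le(ck_1-q_0)\|\chi\|^2$. ∎

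**Theorem 1.** Consider the closed loop (2)–(7) under Assumptions 1 and 2, with

- (i) $\|\chi(0)\|<\chi_{max}/\rho$,
- (ii) $\sqrt{V(0)}<\sqrt{\lambda_{min}/\gamma_{max}}\;\bar\Omega_{max}$.

Suppose also that at least one of the following holds:

- (a) $\tilde\Omega_{max}$ bounds $\|e_{mu}(t)\|$ as well, as is used in [1];
- (b) $9\gamma_{max}\|S_C\|^2\ge\lambda_{min}\|S_2\|^2$.

Then the solution exists for all $t\ge0$, all signals are bounded, and
$$\|\chi(t)\|<\chi_{max},\qquad\|e_x(t)\|=\mathcal O\Big[\sup_{\zeta\le t}\|\Delta u_2(\zeta)\|\Big].$$
Moreover, $\Delta u\equiv0$, $\Delta u_r\equiv0$, and $\|e_x(t)\|<(1+k_f)\chi_{max}$.

*Proof.* By (i), $\chi_{max}>0$, so $G_1$ has a positive root. The signs of its coefficients then force $3\theta<q_0$, that is, $\tilde\Omega_{max}<\bar\Omega_{max}$. Either (a), or (b) together with (ii) and (13), now gives
$$\|\sigma\|\le3\|S_C\|\bar\Omega_{max}=(q_0/\theta)\|S_C\|\tilde\Omega_{max}.\tag{17}$$

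*Step 1: Neither limiter acts when $r=\|\chi(t)\|\le\chi_{max}$.* By (7), $\dot\Omega^T\bar\xi=-\sigma\,\chi^T\Gamma_C\chi$. Hence (14), (16), and (17) give
$$\|u\|\le\frac{q_0}{\theta}hr^2+k_1r+b,\qquad\|u-u_p\|\le\frac{q_0}{\theta}hr^2+k_2r+b.$$
Since $r$ lies between the roots of $F_j$, we have $F_j(r)\le0$. By Lemma 2, $ck_j\ge q_0$, so the absolute value in $F_j$ is at least $2\theta$. Multiplying $F_j(r)\le0$ by $k_j/\theta$ gives
$$\ell_j\ \ge\ \frac{ck_j}{\theta}(hr^2+b)+2k_jr\ \ge\ \frac{q_0}{\theta}hr^2+k_jr+b.$$
Thus $\|u\|\le\ell_1$, and $\Delta u=0$ by (1). Then $\tau\|u_r\|=\|u-u_p\|\le\ell_2$, so $\Delta u_r=0$ as well.

*Step 2: $W$ stays below $p_{min}\chi_{max}^2$.* This holds at $t=0$ by (i), and $\|\chi\|<\chi_{max}$ for as long as it holds. Suppose that $W$ first reaches this level at time $t_1$. Then
$$\|\chi(t_1)\|\ge\chi_{max}/\rho>\chi_{min}\ge b_Z/(q_0-2\theta).$$
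By continuity, Step 1, and (15), on a short interval ending at $t_1$ we have
$$\dot W\le-\big((q_0-2\theta)\|\chi\|-b_Z\big)\|\chi\|<0.$$
This contradicts the choice of $t_1$. Therefore $\|\chi\|<\chi_{max}$ throughout, and Step 1 gives $\Delta u\equiv\Delta u_r\equiv0$.

*Step 3: The remaining signals.* By (16), $\|e_x\|<(1+k_f)\chi_{max}$, which gives the $\mathcal O$ estimate and bounds $x$. Step 1 bounds $u$ and $u_r$. Section V-A bounds the parameters and $e_{mu}$, so $e_{m\Delta}=e_{mx}-e_{mu}$ is bounded.

Since $\bar\Psi_2^{*T}B_2=0$, the signal $\bar\Psi_2^{*T}e_\Delta=\bar\Psi_2^{*T}e_{m\Delta}$ is bounded, and so is its filtered version $\bar\Psi_2^{*T}\bar e_\Delta$. By (10), $e_\Delta$ is bounded, and then so is $\bar e_\Delta$. The full state is bounded, so the solution exists for all $t\ge0$. ∎

**Remark 1.** If the outputs $y_p$ are distinct components of $x_p$, as in the flight examples of [1], then $\|S_C\|=\|S_2\|$ and (b) reads $\gamma_{max}\ge\lambda_{min}/9$. For arbitrary gains, both (a) and (b) can be dropped at the price of a smaller region. Replace $h$ by $\nu h$ in $F_1$ and $F_2$, where
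$$\nu=\max\Big\{1,\ \frac{\|S_2\|}{3\|S_C\|}\sqrt{\frac{\lambda_{min}}{\gamma_{max}}}\Big\}.$$
Then (ii) and (13) give (17) with an extra factor $\nu$, and Step 1 applies with $\nu h$ in place of $h$.

**Remark 2.** The additive constant in Definition 2 is necessary, because $\Delta u_2\equiv0$ while $e_x(0)$ need not vanish. More is true if $e_\Delta,\bar e_\Delta,\Delta\bar u_2$ start at zero. They then remain zero, so $e_{mx}=e_{mu}$. This signal is square integrable by Section V-A and has a bounded derivative by (11). It therefore tends to zero, and so does the output error $Ce_x=Ce_{mx}$.

**Remark 3.** The proof also shows the scope of the theorem. A trajectory on which either limiter acts lies outside its hypotheses.

## VI. An Open Loop Unstable Example

This section is not needed for Theorem 1. It shows that conditions (a) and (b) cannot simply be deleted. In the example the adaptive law produces a fast oscillation that acts as a dither [13] and drives the mean of the saturated input to zero.

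**Proposition 1.** Let $\tilde\Omega_{max}=\sup_t\|\tilde\Omega(t)\|$. There are a plant and a controller designed as in [1] that satisfy Assumptions 1–6 of [1], and an initial condition that satisfies (i) and (ii), for which the solution is unbounded.

*Proof.* Take
$$A_p=B_p=C_p=C_{pz}=\Lambda^*=\tau=a_1=a_0=1,\qquad D_{pz}=\Theta_p^*=z_{cmd,max}=0.$$
This plant is minimal, has relative degree one, and has no zeros. Here $B_2^1=[1;0;0]$. Let $K$ be any stabilizing gain. The design in [1, Sec. IV-B], with $B_{s1}=[0;0;1]$ and any $\varepsilon\ge1$, gives
$$L=\begin{bmatrix}2+\varepsilon&1\\0&0\\1&\varepsilon\end{bmatrix},\qquad A_L^*=\begin{bmatrix}-\mu&1&-1\\0&-1&0\\0&0&-\varepsilon\end{bmatrix},\qquad\mu=1+\varepsilon.$$
Then (8) holds with $P=I$, by diagonal dominance. Fix $P_{cl}$, $Q_{cl}$ and the bounds $P_B,P_C,P_Z$. Put $\vartheta_0=\bar\Omega_{max}/2$ and $d=[1;0;1;0;0;0;0]$. For $M>0$ and $\delta,\eta\in(0,1)$, choose
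$$u_{max}=M,\quad u_{r,max}=2M,\quad\Gamma_\Omega=(dd^T+\eta I)/M,\quad\Gamma_{\Omega_\Delta}=\eta I/M,$$
$$\tilde\Omega(0)=-\vartheta_0d,\quad\tilde\Omega_\Delta(0)=0,\quad x_m(0)=-\delta MB_2,\quad x(0)=(1+\vartheta_0)x_m(0).$$
Start $e_\Delta$ and the three filters at zero.

*Step 1: The hypotheses hold.* By (10), $e_{mx}(0)=e_{mu}(0)=0$. Hence $\|\chi(0)\|=\delta M$ and $V(0)=2\vartheta_0^2/\gamma_{max}$. This gives (ii), and (13) gives $\tilde\Omega_{max}=\sqrt2\,\vartheta_0<\bar\Omega_{max}$.

The numbers $c,\theta,k_j$ do not depend on $M,\delta,\eta$. Also $Mh$ is uniformly bounded, $\ell_j\ge M$, and $b=b_Z=0$. Hence $F_j(c_0M)<0$ and $G_j(c_0M)<0$ for a small $c_0>0$ independent of $M,\delta,\eta$. It follows that $\chi_{max}\ge c_0M$, that $\chi_{min}=0$, and that Assumption 2 holds. Fix $\delta<\min\{c_0/\rho,\,1/(1+\vartheta_0)\}$. Then (i) holds for all $M$ and $\eta$.

*Step 2: A criterion for escape.* Let $v=E_s(u,M)$, so that $|v|\le M$. Since $|u_p(0)|\le M$, (2) gives $|u_p|\le M$ and $|u_r|\le2M$ at all times. Thus $\dot u_p=-u_p+v$, and $\phi=2x_p+u_p$ satisfies
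$$\dot\phi=\phi+v,\qquad|\phi(0)|\ge\delta M.$$
Once $|\phi|>M$, it grows without bound. With $T=\ln(2/\delta)$, it therefore suffices to obtain
$$\Big|\int_0^Te^{-t}v\,dt\Big|<\frac{\delta M}{2}.\tag{18}$$
We prove (18) for $\eta=0$ and large $M$. For that $M$ it persists for small $\eta>0$, by continuous dependence on parameters.

*Step 3: Averaging.* Let $\eta=0$. Then $\tilde\Omega_\Delta\equiv0$ and $\tilde\Omega=\vartheta(t)d$ for a scalar $\vartheta$. The signal $\xi=d^T\bar\xi=-K\bar x_m-x_{m,2}$ obeys $\dot\xi=-\xi$ by (4), so $\xi=\delta Me^{-t}$. Since $A_L^*B_2^1=-\mu B_2^1$, Lemma 1 and (7) give $e_{mu}=\sigma B_2^1$ and
$$\dot\sigma=-\mu\sigma+\xi\vartheta,\qquad\dot\vartheta=-\xi\sigma/M.$$
Write $\vartheta+i\sigma/\sqrt M=Re^{i\psi}$ and $N=\delta\sqrt M$. Equation (5) becomes $u=-Kx_m+\dot\vartheta\xi$, and so
$$\dot R=-\mu R\sin^2\psi,\qquad\dot\psi=Ne^{-t}-\mu\sin\psi\cos\psi,$$
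$$u/M=-Kx_m/M-\delta Ne^{-2t}R\sin\psi.$$

Let $M\to\infty$ with $t\in[0,T]$. The vector $[x;x_m]/M$ solves a fixed linear system with a fixed initial value and an input $|v/M|\le1$, so it is uniformly bounded. The remaining states solve linear equations, so the solution exists on $[0,T]$. Also $R\ge\vartheta_0e^{-\mu T}$. There is therefore a constant $c_1$, independent of $M$, such that
$$v=-M\,\mathrm{sgn}(\sin\psi)\quad\text{whenever}\quad|\sin\psi|\ge c_1/N.$$

For large $N$, the angle $\psi$ increases through an interval of length $O(N)$, and $e^{-t}dt=(1+O(1/N))\,d\psi/N$. The part of this interval on which $|\sin\psi|<c_1/N$ has length $O(1)$. The integral of $\mathrm{sgn}(\sin\psi)$ over any interval is at most $\pi$ in absolute value. The left side of (18) is thus $M\cdot O(1/N)$, which proves (18) for large $M$. ∎

## VII. Conclusion

The stability theorem of [1] was proved with its original constants and without an analysis of saturated cases. One equilibrium of the loop with its input cancelled shows that both limiters are inactive on the certified region, and the unconstrained Lyapunov estimate does the rest. The proof uses either the bound on the augmented error that is implicit in [1] or a lower bound on the adaptive gain, and the statement fails if both are omitted. Certifying trajectories that do saturate would require a different region.

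## Appendix: Constants

### A. Constant Matrices

$$A_{cl}=\begin{bmatrix}-\frac{a_0}{a_1}I&\frac1{a_1}I&0&0\\0&A-B_2K&LC&0\\0&0&A_L^*&B_2^1\Lambda^*\\0&0&0&-\frac{a_0}{a_1}I\end{bmatrix},\qquad C_{\bar\xi}=\begin{bmatrix}K&0&0&0\\0&I&0&0\\I&0&0&0\end{bmatrix},$$
$$K_\xi=\begin{bmatrix}0&K&0&0\\0&a_0I+a_1(A-B_2K)&a_1LC&0\\0&I&0&0\end{bmatrix},\qquad\Gamma_C=C_{\bar\xi}^T\Gamma_\Omega C_{\bar\xi},$$
$$B_\Omega=[0;0;B_2^1\Lambda^*;0],\quad B_Z=[0;B_z;0;0],\quad C_{\Delta\bar u_2}=[0;0;0;I],\quad B_\xi=[0;a_1B_z;0].$$

### B. Correspondence with the Scalars of [1]

In the notation of [1], $k_1=\|K_{\xi,\Omega}\|$, $k_2=\|K_{\xi,\Omega}\|+\|K_{u_p}\|$, $b=\|B_{\xi,\Omega}\|z_{cmd,max}$, $\alpha=\theta/k_1$, and $\beta=\tau\theta/k_2$. Substitution gives
$$\begin{aligned}F_1&=\kappa_1r^2+\kappa_2r-\kappa_3,&\quad G_1&=\kappa_4r^2-\kappa_5r+\kappa_6,&\quad b_Z&=\kappa_{11},\\ F_2&=\kappa_1r^2+\kappa_7r-\kappa_8,& G_2&=\kappa_9r^2-\kappa_5r+\kappa_{10},& q_0-2\theta&=\kappa_{12}.\end{aligned}$$
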